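# Quaternion Phase Retrieval in Polynomial Time from the Minimal Number of Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fixed $d$-dimensional quaternion signal from the noiseless magnitudes of quaternion Gaussian measurements. Up to a right phase factor, such a signal has $4d-3$ real degrees of freedom. We show that $4d-3$ measurements almost surely fail to determine it when $d\ge2$. We then give a randomized algorithm that uses $4d-2$ measurements and, with probability tending to one, recovers the signal to relative accuracy $\varepsilon$ in $d^{O(1)}\log(2/\varepsilon)$ arithmetic operations. Thus polynomial-time recovery needs no more measurements than identifiability. The algorithm fits deliberately shifted magnitudes by local search and lets the shift tend to zero. Its analysis rests on a first moment bound for local minima that remains sharp down to squared distance of order $(\log d)/d$ from the signal. The exponent of the running time is large, and we do not claim that the algorithm is practical.

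## I. Introduction

A quaternion carries four real numbers and multiplies them as one object. This has made the quaternion algebra $\mathbb Q$ a standard language for color images and other multichannel signals. Quaternion phase retrieval (QPR) asks for a signal $x\in\mathbb Q^d$ given a matrix $A\in\mathbb Q^{n\times d}$ and the intensities $|Ax|^2$.

A basic question in phase retrieval is how many measurements an efficient algorithm needs. For real and complex Gaussian matrices $O(d)$ suffice [4], and the issue is the constant. Identifiability takes $d+1$ real or $2d$ complex measurements; see [5] for the latter. Approximate message passing (AMP) has thresholds of about $1.13d$ and $2.027d$ [6]–[8]. In the noiseless real case, lattice reduction reaches $d+1$ by exploiting the fact that the missing phases are signs [9]. We know of no comparable result for Gaussian measurements with continuous phases.

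Chen and Ng [1] introduced QPR with quaternion Gaussian matrices. They proved that $O(d)$ measurements determine all signals up to a right phase factor, and that quaternion Wirtinger flow recovers a fixed signal from $O(d\log d)$ measurements. Their algorithm succeeded reliably in experiments at about $9d$. Amplitude-based algorithms were developed in [2], and [3] surveys the area. Chen and Ng also observed that quaternion methods can succeed with fewer measurements than real ones, and asked about the precise measurement number and the advantages of the quaternion model.

We determine the precise number for a fixed signal and show that an efficient algorithm attains it. Both results concern noiseless Gaussian measurements.

- (Minimal Measurement Number). For $d\ge2$ and $n\le4d-3$, a fixed nonzero signal is almost surely not determined up to phase (Theorem 1).
- (Polynomial-Time Recovery). For $n=4d-2$, a randomized polynomial-time algorithm recovers any fixed signal with probability $1-o(1)$ (Theorem 2).

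The main device is a shift of the data. For a unit signal, each magnitude $b$ is replaced by roughly $b+\sigma(b-3/b)$. We show that the least squares loss for the shifted data has a basin at squared distance about $1.225\sigma$ from the signal. Local search can follow this basin until $\sigma$ is of order $(\log d)/d$. After that, the algorithm guesses the digits of $O(\log d)$ imaginary measurements. Only polynomially many guesses ever fit the data.

We bound local minima by the Kac–Rice method, developed for empirical risks in [10]–[13]. Those works resolve exponents to precision $o(d)$. Our exponents have size $\sigma d$, which can be as small as a multiple of $\log d$. The required precision comes from a determinant inequality (Lemma 3) that needs no local law for small singular values. The initialization adapts Gaussian conditioning [14], [15] and spectrally initialized AMP [16], [17]. Following minimizers through a family of losses is the classical idea of continuation.

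Section II fixes notation. Section III states the theorems and the algorithm, and reduces the guarantee to three landscape conditions and an initialization. Section IV proves the conditions, and Section V treats the initialization. Section VI concludes, and the Appendix proves two auxiliary estimates.

## II. Notations and Preliminaries

### A. The Model

We identify $\mathbb Q$ with $\mathbb R^4$ and put $\langle z,z'\rangle=\Re(z^*z')$. Gradients and Hessians are the real ones. The complements $x^\perp$ and $\{x,h\}^\perp$ refer to the quaternion inner product, and $P_{\mathcal S}$ is the projection onto $\mathcal S$. Let
$$\operatorname{dist}(z,x)=\min_{|\mathtt q|=1}\|z-x\mathtt q\|.$$

The rows of $A$ are $\alpha_k^*$, and each entry has four independent $\mathcal N(0,1)$ components. This is twice the matrix used in [1]. We set
$$N=4d-8.$$
"With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$. The letters $C,c$ denote positive constants that may change between occurrences.

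In the analysis $\|x\|=1$ and $b_k=|\alpha_k^*x|\sim\chi_4$. With $S(b)=b-3/b$ we have
$$\mathbb Eb^2=4,\quad \mathbb Eb^{-2}=\tfrac12,\quad \mathbb E[Sb]=1,\quad \mathbb E[S/b]=-\tfrac12,\quad \mathbb ES^2=\tfrac52. \tag{1}$$
For a unit vector $z$ let $v(z)=1-|x^*z|^2$, so that $v\le\operatorname{dist}^2\le2v$. Up to a right phase, $z$ lies in the *shell*
$$\mathbb S_v=\{\sqrt{1-v}\,x+h:\ h\in x^\perp,\ \|h\|^2=v\},\qquad v=v(z).$$
We write $\det_+H=\det H$ if $H\succ0$, and $\det_+H=0$ otherwise.

### B. Random Matrix Facts

Besides standard Gaussian concentration, the Hanson–Wright inequality and net arguments [21], we use three facts.

**(F1)** [18] If $s_1\le\dots\le s_N$ are the singular values of a standard Gaussian $N\times N$ matrix, then $\mathbb P(s_i<ci/\sqrt N)\le Ce^{-ci^2}$.

**(F2)** [19, Corollary 2.2 and Lemma 2.4] Let $X$ be a centered symmetric Gaussian matrix of size $O(N)$. Suppose $\|\mathbb EX^2\|=O(1)$ and the covariance of its entries has norm $O(1/N)$. Then w.h.p.
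$$\|X\|\le\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+\mathbb EXZX)+o(1).$$

**(F3)** [20, Chapter 5] Take bounded symmetric matrices whose spectral laws converge to that of $\mathsf p$, and add a GOE matrix with limiting variance $\varsigma$. The expected spectral law converges to that of $\mathsf p+\mathsf g$, where $\mathsf g$ is semicircular of variance $\varsigma$ and free from $\mathsf p$. If $\mathsf p+\mathsf g$ is positive and invertible, the normalized trace satisfies
$$\operatorname{tr}\big(\mathsf g(\mathsf p+\mathsf g)^{-1}\big)=-\varsigma\big(\operatorname{tr}(\mathsf p+\mathsf g)^{-1}\big)^2.$$

## III. Recovery from the Minimal Number of Measurements

### A. The Minimal Measurement Number

**Lemma 1.** *Let $n=4d-3$. The derivative of $z\mapsto|Az|^2$ at $x$, restricted to $\mathbb Rx\oplus x^\perp$, is almost surely invertible. W.h.p. its least singular value is at least $N^{-2}$.*

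*Proof.* The derivative is $2\operatorname{diag}(b)[\,b\ \ \Gamma\,]$, where $\Gamma$ is an $n\times(n-1)$ standard Gaussian matrix independent of $b$. By left rotational invariance, $[\,b\ \ \Gamma\,]$ has the singular values of a square Gaussian matrix with one column rescaled by $2+o(1)$. The least of these is positive almost surely and at least $1/N$ w.h.p. Also $\min_kb_k\ge N^{-1/2}$ w.h.p. $\square$

**Theorem 1.** *Let $d\ge2$ and $n\le4d-3$, and fix $x\ne0$. Almost surely there is $z$ with $|Az|^2=|Ax|^2$ and $\operatorname{dist}(z,x)>0$.*

*Proof.* It suffices to treat $n=4d-3$. The matrix $A$ is almost surely injective. Hence $[z]\mapsto|Az|^2/\|Az\|^2$ maps the quaternion projective space, a closed manifold of dimension $4d-4$, into an affine space of the same dimension. Its degree modulo 2 is zero, so every regular value has an even number of preimages.

By Lemma 1 and Fubini's theorem, for almost every $A$ this map is a local diffeomorphism almost everywhere. By Sard's theorem, almost every $[x]$ is then mapped to a regular value. A second preimage, suitably rescaled, is the required $z$. By unitary invariance, the probability in question is the same for every $x$, so it equals one. $\square$

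### B. The Algorithm

The algorithm tries polynomially many values of $\|x\|$, so we describe it for $\|x\|=1$. It works with the first $N$ measurements and sets the other six aside until the end.

Fix an odd, nondecreasing, piecewise polynomial $C^2$ function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $\chi'\le1$, $|\chi|\le2$, and $\chi$ constant on $[3,\infty)$. Let $\sigma_0$ be a small constant and $\sigma_1=C_1(\log N)/N$. For $N^{-10}\le\sigma\le\sigma_0$ and $k\le N$ define
$$L=\max(\sigma,\sigma_1)^{1.1},\qquad S_\sigma(b)=b-\frac{3b}{b^2+\sqrt\sigma},\qquad \rho_k=b_k+\sigma S_\sigma(b_k),$$
$$\ell_k(r)=\int_{\rho_k}^r Ls\,\chi\Big(\frac{s-\rho_k}{Ls}\Big)ds,\qquad f_\sigma(z)=\sum_{k\le N}\ell_k(|\alpha_k^*z|).$$
Row $k$ is *unsaturated* if $r=|\alpha_k^*z|$ satisfies $|r-\rho_k|\le Lr$. In that case $\ell_k(r)=\frac12(r-\rho_k)^2$. So $f_\sigma$ is a least squares loss for the shifted magnitudes $\rho_k$, with a cap on the influence of each row.

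When $\sigma$ reaches $\sigma_1$, the algorithm draws $m=\lceil M_3N\sigma_1\rceil$ independent Gaussian *virtual rows*, which we index by $N<k\le N+m$. Their intensities $b_k^2$ are unknown. For a guess $\hat y\in\mathbb R^m$ put
$$V_1=\frac mN,\qquad f_{\sigma,\hat y}(z)=f_\sigma(z)+\frac{V_1}4\sum_{k>N}\big(|\alpha_k^*z|^2-\hat y_k\big)^2,\qquad U=mV_1\sigma.$$
Guesses lie in $\Delta\mathbb Z^m$, where $\Delta$ is the power of two in $(\sqrt\sigma/2,\sqrt\sigma]$. The *correct guess* is $\hat y_k=\Delta\lfloor b_k^2/\Delta\rfloor$.

Let $\zeta=N^{-C}$ with a large absolute exponent. For unit $z$ put $\lambda'=-\langle\nabla f,z\rangle$. We call $z$ a *$\zeta$-minimum* of $f$ if $\|\nabla f+\lambda'z\|\le\zeta$ and $\nabla^2f+\lambda'I\succeq-\zeta I$ on the tangent space of the sphere.

The local search $\mathrm{LS}(f,z)$ takes geodesic steps of length $\zeta^2$ until it reaches a $\zeta/10$-minimum. It steps against the gradient if the first inequality fails. Otherwise it steps in a direction of least curvature, signed so that the slope is nonpositive.

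**Algorithm 1** (Shifted Continuation). Let $\hat r^2=\sum_{k\le N}|\alpha_k^*x|^2/(4N)$. For each trial norm on a grid of mesh $\zeta^2\hat r$ in $[\hat r/2,2\hat r]$, normalize the data and run Steps 1–4. Abandon a trial if Steps 1–3 exceed $N^{C_2}$ operations.

1. Compute $z$ by the initialization of Section V.
2. Decrease $\sigma$ from $\sigma_0$ to $\sigma_1$ by factors $1-\zeta$, shortening the last step. At each value set $z\leftarrow\mathrm{LS}(f_\sigma,z)$. Call the result $z_1$.
3. Draw the virtual rows. List all pairs $(\hat y,z_1)$ with $\sum_{k>N}(\hat y_k-|\alpha_k^*z_1|^2)^2\le Cm\sigma_1$. Decrease $\sigma$ from $\sigma_1$ to $N^{-10}$ in the same way, and at each value do the following.
   - If $\Delta$ has halved, replace each $\hat y$ by the $2^m$ guesses $\hat y+\Delta\{0,1\}^m$.
   - In each pair set $z\leftarrow\mathrm{LS}(f_{\sigma,\hat y},z)$.
   - Discard pairs with $f_{\sigma,\hat y}(z)>2M_1U$ or $\operatorname{dist}^2(z,z_1)>4M_2\sigma_1$.
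4. From each remaining $z$, run $O(\log(N/\varepsilon))$ Newton steps in $\mathbb Rz\oplus z^\perp$ on the first $4d-3$ true equations. Undo the normalization.

Output the candidate, over all trials, that best fits the last true measurement.

The constants are chosen in the order $\zeta$, then $\sigma_0$ and $C_1$, then $M_1,M_2,M_3,C_2$.

### C. The Recovery Guarantee

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $x\in\mathbb Q^d\setminus\{0\}$ and $\varepsilon\in(0,1)$, and let $A$ be quaternion Gaussian with $n=4d-2$ rows. Given $A$ and the exact values $|Ax|^2$, Algorithm 1 uses at most $d^C\log(2/\varepsilon)$ real arithmetic operations and Gaussian draws. With probability $1-o(1)$ as $d\to\infty$, uniformly in $x$ and $\varepsilon$, its output satisfies*
$$\operatorname{dist}(z,x)\le\varepsilon\|x\|.$$

From now on, except in the discussion of Step 4 and the output, $A$ consists of the first $N$ rows and any virtual rows. Let $\mathcal A$ be the event
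$$\|A\|\le C\sqrt N,\qquad \sum_k(\|\alpha_k\|^2-4d)^2\le CN^2.$$
We call $b$ *typical* if the following hold.

- $\sum_{k\le N}(b_k^{3.9}+b_k^{-3.9})\le CN$.
- The empirical distribution function of $b_1,\dots,b_N$ is within $N^{-1/4}$ of that of $\chi_4$.
- The virtual rows satisfy $\sum b_k^2\le5m$, $\prod b_k\ge1$ and $\min b_k\ge1/m$.

Both events hold w.h.p., the product bound because $\mathbb E\log b>0$. On them, each loss and its first two derivatives in $z$ are bounded by $N^C$ and are $N^C$-Lipschitz in $(z,b,\sigma)$, with an absolute exponent. Every step of LS therefore lowers the loss by at least $c\zeta^5$, so LS takes polynomial time.

The basin is described by the function
$$\mathcal E(a)=\frac{20+20a-a^2}{16\sqrt a},\qquad 1.2\le a\le1.25.$$
Its derivative has the sign of $-3a^2+20a-20$. Hence it has a unique minimum on this interval, at the interior point $a_0=(10-2\sqrt{10})/3\approx1.225$. Fix constants with
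$$\mathcal E(a_0)<\mathcal E_1<\mathcal E_2<\min\{\mathcal E(1.2),\mathcal E(1.25)\}<2.43.$$
The following conditions refer to the values of $\sigma$ used by the algorithm.

**Condition 1** (Moving Basin). For $\sigma_1\le\sigma\le\sigma_0$:

(a) $f_\sigma>\frac12N\sigma^3\mathcal E_2^2$ on $\mathbb S_{1.2\sigma}\cup\mathbb S_{1.25\sigma}$;

(b) no $\zeta$-minimum has $1.2\sigma\le v\le1.25\sigma$ and $\mathcal E_1^2\le2f_\sigma/(N\sigma^3)\le\mathcal E_2^2$.

**Condition 2** (Basin of the Correct Guess). For $\sigma\le\sigma_1$ and the correct $\hat y$:

(a) $f_{\sigma,\hat y}>3M_1U$ on $\mathbb S_{M_2\sigma}$;

(b) no $\zeta$-minimum has $v\le M_2\sigma$ and $M_1U\le f_{\sigma,\hat y}\le3M_1U$.

**Condition 3** (Few Feasible Guesses). For $\sigma\le\sigma_1$, only $N^{O(1)}$ guesses satisfy both
$$\sum_{k>N}(\hat y_k-b_k^2)^2\le Cm\sigma_1 \tag{2}$$
and $\min\{f_{\sigma,\hat y}(z):v(z)\le9M_2\sigma_1\}\le3M_1U$.

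**Lemma 2.** *Theorem 2 follows if, w.h.p., Conditions 1–3 hold and Step 1, run with the best trial norm, returns a unit vector with*
$$1.2\sigma_0<v(z)<1.25\sigma_0,\qquad f_{\sigma_0}(z)\le\tfrac12N\sigma_0^3\mathcal E_1^2. \tag{3}$$

*Proof.* With the best trial norm, the loss used by the algorithm is within $N^C\zeta^2$ of the ideal loss, together with two derivatives. So LS returns $\zeta$-minima of the ideal loss and never raises it by more than $\zeta$. One change of $\sigma$ moves the loss and the shells by at most $N^C\zeta$, which is negligible compared with all thresholds above.

We claim that (3) persists in Step 2, with $\sigma$ in place of $\sigma_0$. If an iterate left the region between the two shells, some point of a shell would be within $N^C\zeta$ of it up to phase. That point would violate Condition 1(a). So LS ends inside the region, and Condition 1(b) restores the bound on the loss.

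The virtual rows are independent of $z_1$, and $v(z_1)\le1.25\sigma_1$. By Chebyshev's inequality, w.h.p. $\sum_{k>N}(|\alpha_k^*z_1|^2-b_k^2)^2=O(m\sigma_1)$. Hence the correct guess is listed, with loss at most $M_1U$ for large $M_1$. Moreover, every guess ever listed satisfies (2).

Refining the correct guess raises the square root of its loss by at most $\sqrt U$, so the loss stays below $2M_1U$. As before, Condition 2 shows that the correct pair has $v<M_2\sigma$ and loss below $M_1U$ after every search. It is therefore never discarded. Every surviving pair has $v\le9M_2\sigma_1$, and each guess occurs at most once. By Condition 3, the list has polynomial size.

At the end, the correct pair has $\operatorname{dist}(z,x)=O(N^{-5})$. The second derivative of $|Az|^2$ has norm $O(N)$. By Lemma 1, Newton's method converges quadratically from distance $cN^{-3}$, and so it converges from this pair.

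Finally, let $\mathcal L$ be the set of all candidates. It is independent of the last row $\alpha^*$. Every $z$ satisfies
$$\|zz^*-xx^*\|_F^2=\|z\|^4+1-2|x^*z|^2\ge\tfrac12\operatorname{dist}^2(z,x).$$
Thus $|\alpha^*z|^2-|\alpha^*x|^2$ is a combination of two independent $\chi_4^2$ variables, with one coefficient of modulus at least $\operatorname{dist}(z,x)/2$. Its density is at most $C/\operatorname{dist}(z,x)$. W.h.p. every candidate therefore has misfit at least $\operatorname{dist}(z,x)/(N|\mathcal L|)$. Step 4 brings the misfit of the correct candidate below $\varepsilon/(N|\mathcal L|)$, so the output has error at most $\varepsilon$. $\square$

Lemmas 6, 7 and 9 below verify these hypotheses.

## IV. The Landscape of the Shifted Loss

Condition on a typical $b$, and multiply each $\alpha_k$ on the right by a phase so that $Ax=b$. For fixed $z=\sqrt{1-v}\,x+h\in\mathbb S_v$, the entries of $w=Az$ are independent, with
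$$w_k\sim\mathcal N(\beta_k,vI_4),\qquad\beta_k=\sqrt{1-v}\,b_k.$$
For virtual rows let $\ell_k(r)=V_1(r^2-\hat y_k)^2/4$, so that each loss is $f=\sum_k\ell_k$. For all rows put
$$r_k=|w_k|,\qquad u_k=\ell_k'(r_k),\qquad\nu_k=u_k/r_k,\qquad W_k=\ell_k''(r_k).$$
An unsaturated row has $u=r-\rho$ and $W=1$. A saturated row has $Lr\le|u|\le2Lr$. For $k\le N$, the definition of $\ell_k$ gives
$$W\le1+CL,\qquad u^2\le2(1+CL)\ell,\qquad\ell\le2u(r-\rho)+2L(r-\rho)^2. \tag{4}$$

The Lagrange multiplier on the shell is $\lambda=-\langle\nabla f,h\rangle/v$. Define
$$\mu_k=3\nu_k-\nu_k\langle w_k,w_k-\beta_k\rangle/v,\qquad\mu_k'=3\nu_k-u_kr_k.$$
Their sums are $\mu=\lambda+3\sum\nu_k$ and $\mu'=\lambda'+3\sum\nu_k$.

Let $\mathcal H=\{x,h\}^\perp\cong\mathbb R^N$. Given $w$, the vectors $J_k=P_{\mathcal H}(\alpha_kw_k/r_k)$ are the rows of a standard Gaussian matrix $J$. Let $R_1,R_2,R_3$ denote right multiplication by $\mathbf i,\mathbf j,\mathbf k$ on $\mathcal H$. Then $P_{\mathcal H}\nabla f=J^\top u$, and the compression of $\nabla^2f+\lambda I$ to $\mathcal H$ is
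$$H=J^\top\operatorname{diag}(W)J+\sum_{l=1}^3R_lQR_l^\top+\lambda I,\qquad Q=J^\top\operatorname{diag}(\nu)J. \tag{5}$$
Since $\sum_k|\alpha_k^*e|^4\le\|A\|^4$ for unit $e$, the event $\mathcal A$ implies
$$\mathcal A_J=\Big\{\|J\|\le C\sqrt N,\ \sum_k(\|J_k\|^2-N)^2\le CN^2\Big\}.$$

### A. Three Estimates

The first estimate is proved in the Appendix.

**Lemma 3** (Determinant). *Let $J$ be an $n\times N$ standard Gaussian matrix, $N\le n\le2N$, conditioned on $\|J^\top u\|\le\epsilon_1$ for some $\epsilon_1>0$. Let $u,\nu,W,\lambda$ be deterministic, with $|\nu_k|\le2V^{1.1}$ and $W_k\le N$. Put $\kappa=NV$ and $j_0=\#\{k\le N:W_k\ne1\}$. Then the matrix (5) satisfies*
$$\mathbb E[\det\nolimits_+(H)\mathbf 1_{\mathcal A_J}]\le N^C\Big(\frac N{eg}\Big)^NV^{-j_0}e^{\mathcal D}\prod_k(1+gW_k^+)$$
*in each of the following cases.*

*(a) $V\le c$, $\kappa\ge C\log N$, $g=1/V$, and $\mathcal D=C(\kappa+\|\nu\|^2/V^2+\mu^+/V)$, with absolute constants.*

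*(b) $V\to0$, $\kappa/\log N\to\infty$, $\|\nu\|^2=O(NV^3)$, $\mu\le\bar\mu\asymp NV^2$, $g>0$, and*
$$\mathcal D=g(\bar\mu-t)+\frac{t^2}{6\|\nu\|^2}+o(\kappa+gNV^2).$$
*Here either $t=0$ and the middle term is omitted, or $0<t\le\bar\mu/2$ and $\|\nu\|^2\asymp NV^3$.*

The second estimate is a Kac–Rice bound for approximate minima. Fix $v_{\min}=N^{-C}$, then $\vartheta=N^{-C}$, then $\zeta$, with successively larger absolute exponents. Call $z\in\mathbb S_v$ a *shell minimum* if
$$\|P_{x^\perp}\nabla f+\lambda h\|\le\vartheta^8,\qquad H\succeq-\vartheta^8I.$$
A minimizer of $f$ on $\mathbb S_v$ is a shell minimum. A $\zeta$-minimum with $v\ge v_{\min}$ has $|\lambda-\lambda'|\le\zeta/\sqrt v$. After moving it to the nearest shell in a $\zeta$-grid of values of $v$, it is a shell minimum with $|\mu-\mu'|\le\vartheta$.

**Lemma 4** (First Moment). *Let $v\ge v_{\min}$, let $\mathcal B$ be a Borel set of values of $w$, and let $\mathcal B^+$ be its $\vartheta$-neighborhood. Let $E=E(w)$ be the least number of the form $(\vartheta^4/N)(1+1/N)^j$, $j\ge0$, with $\sum_{k\le N}u_k^2\le NE^2$. The probability that $\mathcal A$ holds and some shell minimum in $\mathbb S_v$ has $Az\in\mathcal B$ is at most*
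$$N^C\,\mathbb E\Big[\mathbf 1_{\mathcal B^+}\Big(\frac{\sqrt v}{gE}\Big)^N\exp\Big(-\sum_{k\le N}\frac{u_k^2}{2E^2}\Big)V^{-j_0}e^{\mathcal D}\prod_k(1+gW_k^+)\Big]. \tag{6}$$
*Here $(g,\mathcal D)$ is any choice, possibly depending on $w$, that Lemma 3 allows for $H+\vartheta I$.*

*Proof.* Let $z_0$ be such a minimum, with associated $h_0,\lambda_0,\mathcal H_0,H_0$. Consider the points of the shell given by
$$h=\sqrt v\,\frac{(h_0+y)\mathtt q}{\|h_0+y\|},\qquad y\in\mathcal H_0,\quad\|(H_0+\vartheta I)y\|\le\vartheta^4,\quad|\mathtt q|=1,\quad|\mathtt q-1|\le\vartheta^8.$$
Here $\|y\|\le2\vartheta^3$, so $Az\in\mathcal B^+$. Taylor's formula gives
$$P_{x^\perp}\nabla f(z)+\lambda_0h=(P_{x^\perp}\nabla^2f(z_0)+\lambda_0I)y+O(N^C\vartheta^6),$$
where $C$ does not depend on $\vartheta$. The projection $P_{\mathcal H}$ annihilates $h$ and is within $N^C\vartheta^3$ of $P_{\mathcal H_0}$. Hence
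$$\|P_{\mathcal H}\nabla f(z)\|\le\|H_0y\|+N^C\vartheta^6\le\epsilon_1:=(1+1/N)\vartheta^4.$$
The eigenvalues of $H$ are within $N^C\vartheta^3$ of those of $H_0$, so $\det_+(H+\vartheta I)\ge\frac12\det(H_0+\vartheta I)$.

Let $B\subset\mathbb R^N$ be the ball of radius $\vartheta^4$. These points form a set of area at least $c\vartheta^{24}v^{3/2}\operatorname{vol}(B)/\det(H_0+\vartheta I)$. The indicator of our event is therefore at most
$$\frac{N^C}{\operatorname{vol}(B)}\int_{\mathbb S_v}\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B^+}\mathbf 1\{\|J^\top u\|\le\epsilon_1\}\det\nolimits_+(H+\vartheta I)\,dz.$$
The shell has area at most $N^C(2\pi ev/N)^{N/2}$. Given $w$, we have
$$\mathbb P(\|J^\top u\|\le\epsilon_1)/\operatorname{vol}(B)\le N^C(2\pi NE^2)^{-N/2}.$$
For $j\ge1$ this follows from the Gaussian density, and for $j=0$ from bounding the probability by one. Now take expectations, apply Lemma 3, and insert the factor $\exp(N/2-\sum_{k\le N}u_k^2/(2E^2))\ge1$. $\square$

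In our applications $\sigma$, $v$ and $E$ take $N^C$ values, with $C$ absolute, so we treat them one at a time. Passing from $\mathcal B$ to $\mathcal B^+$ changes $f,\mu,\mu'$ by at most $N^C\vartheta$, which we ignore.

For fixed $E$, the expectation (6) factorizes once its constraints are replaced by exponential weights. The third estimate evaluates the factors. It is also proved in the Appendix.

**Lemma 5** (One Row). *Suppose $N\to\infty$, $V\to0$, $b$ is typical, and*
$$V^{1.15}\le L\le V^{1.1},\quad\sigma\le\delta^2\le V,\quad0<v=O(\delta^2),\quad0<E=O(V\delta),\quad g\asymp1/V.$$
*Let $\tau,\tau',\tau_1,\tau_2$ be bounded, with $0\le2\tau_2\le\tau$. For $k\le N$ put*
$$\Theta_k=\frac1V\Big(\frac{\tau v\mu_k+\tau_2\ell_k}{\delta^2}+\tau'\mu_k'+\frac{\tau_1\nu_k^2}V\Big),$$
$$I_k=\frac{\sqrt v}{gE}\,\mathbb E\Big[(1+gW_k^+)V^{-\mathbf 1\{k\text{ saturated}\}}e^{-u_k^2/(2E^2)+\Theta_k}\Big].$$

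*(a) We have $\sum_k\log I_k\le N/g+O(N\delta^2)+o(NV)$.*

*(b) If $V=\delta^2=v$, put $X=E/v^{3/2}$ and $s=\sqrt{5/2}\,(\sigma/v+\frac12)$. Then*
$$\frac1{Nv}\sum_k\log I_k\le\frac1{gv}+\frac38-\frac{s^2}2+\frac{X^2}2\Big[\tau_1+\tau_2-2\tau+\frac34\tau^2+\big(\tau s+\tau'\sqrt{5/2}\big)^2\Big]+o(1).$$

### B. The Moving Basin

**Lemma 6.** *If $\sigma_0$ is sufficiently small and $C_1$ sufficiently large, Condition 1 holds w.h.p.*

*Proof.* It suffices to bound (6) by $e^{-cN\sigma}$ for each forbidden event and each $(\sigma,v,E)$, uniformly over typical $b$. Suppose no choice of $c,\sigma_0,C_1$ achieves this. Then there is a sequence with $\sigma\to0$ and $N\sigma/\log N\to\infty$ along which no bound $e^{-cN\sigma}$ holds. We show that any such sequence has a subsequence with such a bound.

Take $V=\delta^2=v$ and $\kappa=Nv$. Pass to a subsequence on which $a=v/\sigma$ and $X=E/v^{3/2}$ converge, and use the same letters for the limits. Put $T=s^2+\frac34$. By (4) and direct computation,
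$$X\le\mathcal E_2a^{-3/2}<1.85,\qquad4.97<T<5.2,\qquad X_*:=\tfrac12\big(s^2-\tfrac34\big)=\mathcal E(a)a^{-3/2}. \tag{7}$$
The *exponent* of a set of values of $w$ is the limit superior of $\kappa^{-1}$ times the logarithm of its contribution to (6). If $\sum_k\Theta_k\ge\kappa y$ on the set, we may insert $\exp(\sum_k\Theta_k-\kappa y)$ and apply Lemma 5(b). Write $q=\mu/(Nv^2)$.

*Extreme values.* Use Lemma 3(a) and $e^{C\mu^+/v}\le1+e^{C\mu/v}$. Raising $\tau$ by one shows that $\{q\ge q_1\}$ has negative exponent for a large constant $q_1$. The bound in Lemma 5(b) is linear in $\tau_1$, with slope $X^2/2$. Taking $|\tau_1|$ large therefore gives a negative exponent to
$$\big\{\,\big|\|\nu\|^2/(Nv^3)-X^2/2\big|>\epsilon\,\big\}$$
for every fixed $\epsilon>0$. On the remaining set Lemma 3(b) applies.

Fix a small $q_0>0$. On $\{q\le q_0\}$ take $t=0$, $gv=q_0^{-1/2}$ and $\Theta_k=0$. The exponent is at most $2\sqrt{q_0}+\frac38-s^2/2<0$. If $X=0$, a large $\tau$ handles $\{q\ge q_0\}$, so we may assume $X>0$.

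*The main range.* By compactness, it suffices to treat a small neighborhood of each $q=X\Lambda\in[q_0,q_1]$. Choose
$$\hat t=\min(\Lambda/2,3/2),\qquad t=Nv^2X\hat t,\qquad gv=\big(X(\Lambda-\hat t)\big)^{-1/2},\qquad\tau=\frac{X+\Lambda}{XT},$$
and set the other weights to zero. As the neighborhood and $\epsilon$ shrink, the bound on the exponent tends to
$$\begin{aligned}\Phi&=2\sqrt{X(\Lambda-\hat t)}+\frac{\hat t^{\,2}}3+\frac38-\frac{s^2}2-\frac{(X+\Lambda)^2}{2T}\\&=-\frac{(X+\Lambda-T)^2}{2T}-\Big(\sqrt X-\sqrt{\Lambda-\hat t}\Big)^2+\frac{(\hat t-3/2)^2}3.\end{aligned} \tag{8}$$
If $\Lambda\le3$, the last term equals $(3-\Lambda)^2/12$. By (7), $T-X-\Lambda>3-\Lambda\ge0$ and $2T<12$, so $\Phi<0$. If $\Lambda>3$, the last term vanishes, and $\Phi<0$ unless
$$X=X_*,\qquad\Lambda=X_*+\tfrac32. \tag{9}$$

For Condition 1(a), apply this to the minimizer on either shell. There $\mathcal E_2<\mathcal E(a)$, so $X<X_*$ by (7), and (9) cannot occur.

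For Condition 1(b) it remains to treat (9), where $\tau=1/X$. We now also know that $\mu'=\mu$ and $f_\sigma\ge\frac12N\sigma^3\mathcal E_1^2$. Small weights $\tau'$ and $\tau_2\ge0$ change the exponent by
$$\tau'X\big(\sqrt{5/2}\,s-\Lambda\big)+\tfrac54X^2\tau'^2+\frac{\tau_2}{2a^3}\big(\mathcal E(a)^2-\mathcal E_1^2\big).$$
At (9),
$$\sqrt{5/2}\,s-\Lambda=-\frac{3a^2-20a+20}{16a^2}.$$
If $a\ne a_0$, a small $\tau'$ of the appropriate sign makes the exponent negative. If $a=a_0$, a small $\tau_2>0$ does. $\square$

**Remark 1.** This argument uses $\mathbb Eb^{-2}<\infty$, which fails for real and complex Gaussian measurements. It also needs $\mathcal E$ to have a local minimum, and the coefficients of $\mathcal E$ come from the quaternion moments (1).

### C. The Guessed Measurements

**Lemma 7.** *If $C_1,M_1,M_2,M_3$ are chosen sufficiently large in this order, Conditions 2 and 3 hold w.h.p.*

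*Proof.* Use (6) and Lemma 3(a) with $V=V_1$, $g=1/V$ and $\kappa=m$. Since $C_1$ is large, absolute powers of $N$ are at most $e^{m/2}$. As before, $e^{C\mu^+/V}\le1+e^{C\mu/V}$.

*Virtual rows.* All events below imply $f\le4M_1U$ and (2). Thus $E=O(V\sqrt\sigma)$, and $\omega_k=r_k^2-\hat y_k$ satisfies
$$\sum_{k>N}\omega_k^2\le16M_1m\sigma. \tag{10}$$
Since $m=O(\log N)$, we have $|\omega_k|\le N^{-1/3}$ and $\sum_{k>N}r_k^2\le6m$. Also $\nu_k=V\omega_k$ and $W_k=V(2r_k^2+\omega_k)$. Hence the hypotheses of Lemma 3 hold, and $\prod_{k>N}(1+gW_k^+)\le14^m$. The virtual rows contribute $o(1)$ to each of $\|\nu\|^2/V^2$, $\sum\nu_k/V$ and $\mu'/V$.

Using $2\langle w,w-\beta\rangle=r^2-\beta^2+|w-\beta|^2$ and completing the square in $\omega_k$, we obtain
$$\frac{v(\mu_k-3\nu_k)+\ell_k/2}V\le\frac{(\hat y_k-\beta_k^2)^2}6+\frac{|\omega_k|}2|w_k-\beta_k|^2. \tag{11}$$
Below we divide (11) by a number of order at least $v$ and exponentiate. The last term then contributes $\exp(o(1)\sum_{k>N}|w_k-\beta_k|^2/v)$, whose $L^2$ norm is $e^{o(m)}$. The sum $\sum_{k>N}(\hat y_k-\beta_k^2)^2$ is at most $3m\sigma$ for the correct guess, and is $O(m\sigma_1)$ under (2).

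*True rows.* For Condition 2 use Lemma 5(a) with $\delta^2=\sigma$. Its implied constant depends on $M_1$ and $M_2$, but $N\sigma\le m/M_3$. For large $M_3$, the true rows therefore contribute at most $e^{2m}$. In particular, the constants $C$ in the next two paragraphs are absolute.

*Condition 2(b).* First let $v\ge v_{\min}$. Replace $\mu$ by $\mu'$ in $\mathcal D$, and insert
$$\exp\Big(\frac{v(\mu-\mu')+f/2}{V\sigma}-\frac{M_1m}2\Big)\ge1-o(1).$$
This corresponds to $\tau=1$, $\tau_2=\frac12$ and bounded $\tau',\tau_1$. By (11), the probability is at most $C^me^{-M_1m/2}\le e^{-m}$ for large $M_1$.

*Condition 2(a).* Here $v=M_2\sigma$. Use $\tau\in\{0,C\sigma/v\}$ and (11). On (10) we have $r_k\ge b_k/2$. The density of $r_k$ is at most $C/\sqrt v$, so the density of $\omega_k$ is at most $C/(b_k\sqrt v)$ on this event. Since $\prod b_k\ge1$, the event (10) has probability at most $(CM_1/M_2)^{m/2}$. By Cauchy–Schwarz, the total bound is $C^m(M_1/M_2)^{m/4}\le e^{-m}$ for large $M_2$.

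*Minima with $v<v_{\min}$.* If such a minimum violates Condition 2(b), then $\|P_{x^\perp}\nabla f(x)\|\le N^{-7}$ and $f(x)\ge M_1U/2$. The virtual loss at $x$ is at most $U/4$. So some true row has $\ell_k\ge N^{-13}$ at $x$, and hence $|u_k|\ge N^{-7}$. Given $b$, however, $P_{x^\perp}\nabla f(x)\sim\mathcal N(0,\|u\|^2I)$. The event has probability at most $e^{-N}$.

*Condition 3.* For each guess counted there, minimize $f_{\sigma,\hat y}$ over $v\le9M_2\sigma_1$. If the minimizer has $v<v_{\min}$, then (10) holds with $r_k=b_k$, which leaves $C^m$ guesses. Otherwise the minimizer is either a local minimum on the sphere, where we replace $\mu$ by $\mu'$, or a minimizer on the boundary shell, where we use (11).

Lemma 5(a) with $\delta^2=\sigma_1$ bounds the true rows by $e^{O(m)}$. For each $w$, at most $C^m$ lattice points $\hat y$ satisfy (10). Summing (6) over $\hat y$, the expected number of counted guesses on $\mathcal A$ is $e^{O(m)}=N^{O(1)}$. Markov's inequality and a union bound over $\sigma$ complete the proof. $\square$

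## V. Initialization

In this section $A$ has $N$ rows and we do not condition on $b$. The sign $\approx$ means that the difference tends to zero in probability. We use the norm $\|\cdot\|$ on $\mathbb Q^d$ and $\|\cdot\|/\sqrt N$ on $\mathbb Q^N$.

Let $\gamma_0,\gamma_1,\dots$ be independent $\mathcal N(0,I_4)$ variables. Call a $\mathbb Q$-valued function of them *admissible* if it is square integrable and commutes with the simultaneous action of $O(4)$. The next lemma is a quaternion form of the conditioning argument in [14], [15].

**Lemma 8.** *Let $\psi_j(\gamma_0,\dots,\gamma_{j-1})$, $1\le j\le T$, be admissible and orthonormal. On an extended probability space there are quaternion orthonormal vectors $e_0=x,\dots,e_T$ and independent standard Gaussian vectors $\gamma_0=Ax,\dots,\gamma_T\in\mathbb Q^N$ such that, with $\psi_j$ applied entrywise,*
$$Ae_j\approx\gamma_j+\psi_j,\qquad\frac1NA^*\psi_j\approx e_j+\sum_{i<j}\mathbb E\langle\gamma_i,\psi_j\rangle e_i\qquad(1\le j\le T).$$

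*Proof.* For admissible $\psi,\psi'$, the real matrix $\mathbb E\psi\psi'^\top$ is a multiple of the identity. Hence the quaternion $\mathbb E\bar\psi\psi'$ is real.

Before step $j$, we have revealed $A$ on the quaternion span $\mathcal X$ of $e_0,\dots,e_{j-1}$, and $A^*$ on the span $\mathcal Y$ of $\psi_1,\dots,\psi_{j-1}$. Inductively $A^*\mathcal Y\subset\mathcal X$, and $P_{\mathcal Y^\perp}AP_{\mathcal X^\perp}$ is conditionally a fresh Gaussian matrix.

By the law of large numbers, $\tilde\psi=P_{\mathcal Y^\perp}\psi_j\approx\psi_j$. The Gaussian vector $P_{\mathcal X^\perp}A^*\psi_j=P_{\mathcal X^\perp}A^*\tilde\psi$ has norm $(1+o(1))N$. Let $e_j$ be its direction. The other coordinates of $A^*\psi_j/N$ are $(Ae_i)^*\psi_j/N$, which converge to $\mathbb E\langle\gamma_i,\psi_j\rangle$.

The vector $Ae_j$ is orthogonal to $\mathcal Y$, and its component along $\tilde\psi$ is $(1+o(1))\tilde\psi$. Its remaining part is a fresh Gaussian vector in a subspace of bounded codimension. Complete that part with independent Gaussian coordinates to obtain $\gamma_j$. $\square$

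Write $\iota e_j=\gamma_j$ and $\mathcal J\psi_j=e_j$, extended real-linearly. By Gram–Schmidt, we may successively introduce any admissible functions $\psi$ of the available $\gamma_j$, and
$$\|\mathcal J\psi\|^2=\mathbb E|\psi|^2,\qquad A\mathcal J\psi\approx\iota\mathcal J\psi+\psi,\qquad\frac1NA^*\psi\approx\mathcal J\psi+\sum_i\mathbb E\langle\gamma_i,\psi\rangle e_i. \tag{12}$$

**Lemma 9.** *For every sufficiently small fixed $\sigma_0$, a polynomial-time procedure returns w.h.p. a unit vector satisfying (3).*

*Proof.* The procedure computes one eigenvector and then runs a bounded number of iterations, all commuting with right phases. The entrywise maps used are almost everywhere continuous in their arguments $(p,b)$ and bounded by $C(1+|p|+b^2)$. By uniform integrability, a sufficiently small input error gives an arbitrarily small output error w.h.p. This covers the error in the trial norm and the truncations below.

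*Step 1: a spectral estimate.* Let $\varphi_0=\min((b^2-4)^+,8)$. Integration by parts gives
$$c_*=\mathbb E[\varphi_0(b^2-4)]=40e^{-2}-200e^{-6}>4.$$
Thus $\varphi=\varphi_0/c_*$ satisfies $\mathbb E[\varphi b^2]=1+4\mathbb E\varphi=:\lambda_*$ and $4\mathbb E\varphi^2\le4/c_*<1$. Put
$$D=\frac\varphi{1+\varphi},\qquad\mathsf M=\frac1NA^*\operatorname{diag}(D(b_k))A.$$
Let $\psi_{j+1}$ be the normalization of $\varphi\gamma_j$. Set $c_0=1$ and $c_{j+1}=c_j(\mathbb E|\varphi\gamma_j|^2)^{1/2}$, which decays geometrically. For $z^\circ=\sum_{j\le T}c_je_j$, (12) gives
$$Az^\circ\approx(1+\varphi)\iota z^\circ+O(c_T),\qquad\mathsf Mz^\circ\approx\lambda_*z^\circ+O(c_T).$$

Next we bound $\mathsf M$ on $x^\perp$. Fix $\theta>\sup D$ and let $y^2=\theta(1+4\mathbb E[D/(\theta-D)])$. Given $b$, apply (F2) to the symmetric dilation of $N^{-1/2}D^{1/2}A|_{x^\perp}$. Take $Z$ equal to $y/\theta$ on $x^\perp$, and to $\theta/(y(\theta-D(b_k)))$ on row $k$. Then $Z^{-1}+\mathbb EXZX=yI+o(1)$. So the compression of $\mathsf M$ to $x^\perp$ has norm at most $y^2+o(1)$.

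At $\theta=1$ we have $y^2=\lambda_*$, with derivative $1-4\mathbb E\varphi^2>0$. A slightly smaller $\theta$ gives $y^2<\lambda_*$. Hence at most one quaternion eigenvalue of $\mathsf M$ exceeds $y^2+o(1)$. For large $T$, the leading eigenvector is therefore arbitrarily close to $z^\circ/\|z^\circ\|$, up to phase.

After rescaling, we have computed, to arbitrary accuracy, a vector $z$ with $\langle z,x\rangle=\|z\|^2=q>0$, together with $p=\iota z\approx Az/(1+\varphi)$.

*Step 2: amplification.* Given such $z$ and $p$, the variable $\gamma_0-p$ is $\mathcal N(0,(1-q)I_4)$ and independent of $p$. Let
$$\psi=\frac{b^2-|p|^2-4(1-q)}{2(|p|^2+2(1-q))}\,p,\qquad F=\mathbb E\frac{|p|^2}{|p|^2+2(1-q)}.$$
Conditioning on $p$ gives $\mathbb E\langle\psi,p\rangle=0$ and $\mathbb E|\psi|^2=\mathbb E\langle\psi,\gamma_0-p\rangle=(1-q)F$. The sum in (12) therefore equals $F(x-z)$. With $q'=F/(F+1-q)$, update
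$$z'=q'\Big(z+\frac{A^*\psi}{NF}\Big)\approx q'\Big(x+\frac{\mathcal J\psi}F\Big),\qquad p'=Az'-\frac{q'}F\psi\approx\iota z'.$$
The new pair has the same form, with $q'$ in place of $q$.

Now $|p|^2/(2q)$ has density $te^{-t}$. For $\Upsilon\sim\mathrm{Exp}(1)$, Jensen's inequality yields
$$1-F=\mathbb E\frac\Upsilon{1+q\Upsilon/(1-q)}<1-q.$$
Thus $q'>q$ on $(0,1)$, and by continuity the iterates satisfy $q\to1$. We can therefore approximate $x$, up to phase, to any fixed accuracy. The last step may accordingly be described using $x$ itself.

*Step 3: entering the basin.* Put $\sigma=\sigma_0$ and $v=a_0\sigma$. Start from $h_1=\mathcal J(\sqrt v\gamma_0/2)$ and iterate
$$p_j=\sqrt{1-v}\,\gamma_0+\iota h_j,\qquad\psi^{(j)}=\theta\Big(1-\frac\rho{|p_j|}\Big)p_j,\qquad h_{j+1}=-\mathcal J\psi^{(j)}.$$
Here $\theta^2=v/\mathbb E(R-\rho)^2$, where $R=|\sqrt{1-v}\,\gamma_0+\sqrt v\,\gamma_1|$. Then $\|h_j\|^2=v$ for all $j$. The sum in (12) is a fixed combination of $x$ and $h_j$, so both $h_{j+1}$ and $\iota h_{j+1}$ can be computed.

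The Ornstein–Uhlenbeck generator on $\mathbb R^4$ maps $b$ to $-S\in L^2$. Expand its semigroup at time $t=-\frac12\log(1-v)$. By (1), as $\sigma\to0$,
$$\mathbb E(R-b)^2=2t-\tfrac52t^2+o(\sigma^2),\qquad\mathbb E[(R-b)S_\sigma]=-\tfrac52t+o(\sigma).$$
It follows that
$$\mathbb E(R-\rho)^2=v+Y+o(\sigma^2),\qquad Y=\tfrac52\sigma^2+\tfrac52\sigma v-\tfrac18v^2=2\sqrt v\,\sigma^{3/2}\mathcal E(a_0).$$
In particular $Y>3v^2$ and $\theta<1$.

The pair $(R,b)$ is exchangeable, so dominated convergence gives $\mathbb E(1-b/R)^2=v/2+o(v)$. Replacing $b$ by $\rho$ changes this by $o(v)$, because $|S_\sigma|\le b+2\sigma^{-1/4}$. The Jacobian of $\psi^{(j)}$ in $p_j$ thus has mean squared Frobenius norm
$$\theta^2\big(1+3\mathbb E(1-\rho/R)^2\big)=1-Y/v+\tfrac32v+o(v)<1. \tag{13}$$

The correlations $\langle h_j,h_{j+1}\rangle/v$ evolve by a fixed map $\phi$. By Hermite expansion, $\phi$ is a power series with nonnegative coefficients, $\phi(1)=1$, and $\phi'(1)$ equal to (13). Hence the correlations tend to one, and $\mathbb E|p_{j+1}-p_j|^2\to0$.

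For $z=\sqrt{1-v}\,x+h_{j+1}$ we have $Az\approx p_{j+1}-\psi^{(j)}$. Moreover $|p_j-\psi^{(j)}|-\rho=(1-\theta)(|p_j|-\rho)$. As $j\to\infty$, the limiting value of $\||Az|-\rho\|/\sqrt N$ therefore tends to
$$\sqrt{\mathbb E(R-\rho)^2}-\sqrt v=\sigma^{3/2}\big(\mathcal E(a_0)+o(1)\big).$$
Since $\ell_k\le\frac12(r_k-\rho_k)^2$ and $\mathcal E(a_0)<\mathcal E_1$, the normalized output satisfies (3) for small $\sigma_0$ and large $j$. $\square$

Lemmas 2, 6, 7 and 9 prove Theorem 2.

## VI. Concluding Remarks

For a fixed signal and noiseless quaternion Gaussian measurements, identifiability and polynomial-time recovery both begin at exactly $4d-2$ measurements. The proof shows where the quaternion structure helps: the moments of the four-dimensional magnitude create a basin that can be steered toward the signal.

Several questions remain open. We have not treated noise, structured measurements, or the simultaneous recovery of all signals, which is the version of the minimal number question posed in [1]. For pure quaternion signals, the natural target is $3d+1$ measurements, and reaching it would require a version of Lemma 3 on real subspaces. Finally, it would be useful to know how close to $4d$ a practical implementation of the shifted loss can come.

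## Appendix: Auxiliary Results

### A. Proof of Lemma 3

In case (b) put $V'=V$. In case (a) put
$$V'=\max\{V,(\|\nu\|^2/N)^{1/3},(\mu^+/N)^{1/2}\},\qquad\bar\mu=NV'^2,\qquad t=0.$$
Let $\kappa'=NV'$. In case (a),
$$\kappa'\le g\bar\mu\le\kappa+\|\nu\|^2/V^2+\mu^+/V,$$
so it suffices to obtain $\mathcal D=O(g\bar\mu+\kappa')$.

*Step 1: the main factor.* Let
$$P=J^\top\operatorname{diag}(W^+)J,\qquad Q^\circ=Q-\frac{\operatorname{Tr}Q}NI,\qquad G=\sum_lR_lQ^\circ R_l^\top.$$
On $\mathcal A_J$,
$$\|Q^\circ\|\le CNV^{1.1},\qquad\|Q^\circ\|_F\le CN\|\nu\|,\qquad\Big|\frac{\operatorname{Tr}Q}N-\sum\nu_k\Big|\le C\|\nu\|=O(\bar\mu/\sqrt{\kappa'}).$$
After increasing $\bar\mu$ by a multiple of the last error, we have $H\preceq P+G+\bar\mu I$. Put $\mu_0=\bar\mu-t\asymp NV'^2$.

Couple $J$ with an unconditioned Gaussian matrix $\tilde J$ by resampling the component along $u$. Their difference has rank at most one. The Cauchy–Binet formula gives
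$$\mathbb E\det(\tilde P+\mu_0I)=\sum_{|I|\le N}\frac{N!\,\mu_0^{N-|I|}}{(N-|I|)!}\prod_{k\in I}W_k^+\le\frac{N!}{g^N}e^{g\mu_0}\prod_k(1+gW_k^+).$$
Each Gram determinant in this expansion is a product of independent variables $\chi_N^2,\chi_{N-1}^2,\dots$. Its $L^2$ norm is at most $N+2$ times its mean, and by Minkowski's inequality the same holds for the sum.

The forms $P$ and $\tilde P$ agree on a hyperplane, so $\det(P+\mu_0I)\le N^C\det(\tilde P+\mu_0I)$ on $\mathcal A_J$. By Cauchy–Schwarz, it remains to bound the $L^2$ norm on $\mathcal A_J$ of
$$\Xi=\frac{\det_+(P+G+\bar\mu I)}{\det(P+\mu_0I)}.$$

*Step 2: splitting the spectrum.* Let $s_i$ be the increasing singular values of the first $N$ rows of $J$. Let $j_1$ be the largest $i\ge\kappa'$ with $s_i<ci/\sqrt N$, or zero if there is none. By (F1) and interlacing, $\mathbb P(j_1\ge j)\le Ce^{-cj^2}$ for $j\ge\kappa'$. Hence $\mathbb EV^{-6j_1}\le2$.

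Let $\mathcal S_0$ be spanned by the lowest $j_0+j_1$ eigenvectors of $P$, or by all of them if $j_0+j_1>N$. By interlacing, the $i$-th remaining eigenvalue is at least $ci^2/N$ for $i\ge\kappa'$. Fix $K\ge1$. Split the remaining eigenvectors into $\mathcal S_1$, with eigenvalues at most $K\mu_0$, and $\mathcal S_2$. With $B_i=(P+\mu_0I)^{-1}|_{\mathcal S_i}$ and $\theta_i=V'\operatorname{Tr}B_i$, we obtain
$$\dim\mathcal S_1\le C\sqrt K\kappa',\qquad\theta_1\le C,\qquad\theta_2\le C/\sqrt K.$$
Fischer's inequality gives $\Xi\le\Xi_0\Xi_1\Xi_2$, where $\Xi_i$ is the corresponding ratio on $\mathcal S_i$. The bound on $\|Q^\circ\|$ gives $\Xi_0\le V^{-j_0-j_1}$. For $i=1,2$,
$$\Xi_i\le\exp\big(t\operatorname{Tr}B_i+\operatorname{Tr}(B_iG)\big).$$

*Step 3: a moment bound.* The law of $J$ is invariant under right rotations. We may write $J=J_*\Omega$, where $\Omega$ is Haar orthogonal and independent of $J_*$, and $J_*^\top\operatorname{diag}(W^+)J_*$ is diagonal. Condition on $J_*\in\mathcal A_J$, and let $Q_*=\Omega Q^\circ\Omega^\top$, which is then fixed.

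The trace $\operatorname{Tr}(B_iG)$ is a nonnegative combination, of total weight $3\operatorname{Tr}B_i$, of terms $y^\top Q_*y$. Here $y=\Omega R_l^\top\Omega^\top e$ for a coordinate vector $e$, so $y$ is uniform on the unit sphere orthogonal to $e$. Since $Q_*$ is traceless, comparison with a Gaussian quadratic form gives
$$\mathbb Ee^{\theta y^\top Q_*y}\le\exp(C\theta V^{1.1}+C\theta^2\|\nu\|^2)\qquad(0\le\theta\le cV^{-1.1}).$$
By Jensen's inequality, for fixed $p$ and small $V$,
$$\mathbb E[\Xi_i^p\mid J_*]\le e^{C_p\theta_i\kappa'},\qquad i=1,2. \tag{14}$$
Hölder's inequality now proves (a).

For (b), we will show for each fixed $K$ that
$$\|\Xi_1\mathbf 1_{\mathcal A_J}\|_{L^6}\le\exp\Big(\frac{t^2}{6\|\nu\|^2}+o(\kappa)\Big). \tag{15}$$
Letting $K\to\infty$ then removes the contribution of $\Xi_2$. Call an event *negligible* if its probability is eventually below $e^{-C\kappa}$ for every fixed $C$. By (14) with $p=12$, such events may be discarded in (15).

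*Step 4: the limit on $\mathcal S_1$.* For $\tilde J$, independence of the rows gives $\mathbb E\|\tilde Q^\circ\|_F^2=(N-1)(N+2)\|\nu\|^2$. The gradient of $\|\tilde Q^\circ\|_F$ with respect to $\tilde J$ has norm at most $4V^{1.1}\|\tilde J\|$. The Poincaré inequality, Gaussian concentration and the rank one coupling give, outside a negligible event,
$$\|Q_*\|_F=N\|\nu\|+o\big((NV)^{3/2}\big).$$
Fix any sequence of such $J_*$, and let $j=\dim\mathcal S_1$. If $j=o(\kappa)$, then $\theta_1=o(1)$ and (14) suffices. Passing to subsequences, we may assume $j\asymp\kappa$. We may also assume that $\bar\mu/(NV^2)$, $t/(NV^2)$, $3j\|\nu\|^2/(NV^2)^2$ and the spectral law of $P|_{\mathcal S_1}/(NV^2)$ converge. Call the limits $\hat\mu$, $\hat t$, $\varsigma$ and $\mathsf p\ge0$.

Put $\eta=V^{0.48}$, so that probability $e^{-c\eta^2N}$ is negligible. Let $F_0$ be the coordinate frame for which $F=\Omega^\top F_0$ spans $\mathcal S_1$. The matrices $R_l$, and $R_lR_{l'}^\top$ for $l\ne l'$, are antisymmetric. Concentration on the sphere and a net argument therefore show that $[F,R_1^\top F,R_2^\top F,R_3^\top F]$ has Gram matrix $I+O(\eta)$, outside a negligible event.

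Given $F$, the matrix $\Omega$ is uniform among orthogonal maps sending $F$ to $F_0$. Representing a Haar frame by a Gaussian matrix, we get
$$\Omega[R_1^\top F,R_2^\top F,R_3^\top F]=Z(I+O(\eta))+F_0\,O(\eta).$$
Here $Z=[Z_1,Z_2,Z_3]$ has independent $\mathcal N(0,1/N)$ entries in the complement of $F_0$. Let $Q'$ be the compression of $Q_*$ to that complement. Outside a negligible event, the Hanson–Wright inequality and Gaussian norm bounds give
$$\|Z^\top Q'Z\|+\|F_0^\top Q_*Z\|\le C\eta NV^{1.1},\qquad\|Q'Z\|\le CNV^{3/2}. \tag{16}$$
Since $\eta^2V^{1.1}=o(V^2)$, the compression of $G$ to $\mathcal S_1$ equals $\sum_lZ_l^\top Q'Z_l+o(NV^2)$ in operator norm.

After diagonalizing $Q'$, this sum becomes $\sum_iq_iz_iz_i^\top$, with independent standard Gaussian $z_i\in\mathbb R^j$. The coefficients satisfy
$$j\max|q_i|+\Big|\sum q_i\Big|=O(NV^{2.1}),\qquad\sum q_i^2=3\|\nu\|^2+o(NV^3).$$
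Replace the matrices $z_iz_i^\top-I$, one at a time, by GOE matrices with the same covariance (Lindeberg's method). On the scale $NV^2$, the expected normalized trace of a resolvent changes in total by
$$O\Big(j^2\sum|q_i|^3/(NV^2)^3\Big)=O(V^{0.1}).$$
By (F3), the expected spectral law of $(P|_{\mathcal S_1}+\sum_lZ_l^\top Q'Z_l+\bar\mu I)/(NV^2)$ tends to that of $\mathsf p+\mathsf g+\hat\mu$. Its second moments are bounded.

On the set defined by the second bound in (16), the trace of a fixed Lipschitz function of this matrix is $O(\sqrt{j/V})=O(\sqrt N)$-Lipschitz in $Z$. Deviations of size $\epsilon j$ thus have probability at most $2e^{-c\epsilon^2j^2}$ plus a negligible term.

*Step 5: the logarithmic potential.* If $\mathsf p+\mathsf g+\hat\mu$ is not nonnegative, apply this concentration to the negative part. It shows that $\{\Xi_1\ne0\}$ is negligible.

Otherwise fix $\epsilon>0$, and for $0\le\theta\le1$ put
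$$\begin{aligned}\mathsf h_\theta&=\mathsf p+\sqrt\theta\,\mathsf g+\hat\mu-(1-\theta)\hat t+\epsilon\\&=\sqrt\theta(\mathsf p+\mathsf g+\hat\mu)+(1-\sqrt\theta)\big(\mathsf p+\hat\mu-(1+\sqrt\theta)\hat t\big)+\epsilon.\end{aligned}$$
The hypothesis $\hat t\le\hat\mu/2$ gives $\mathsf h_\theta\ge\epsilon$. By (F3),
$$\frac d{d\theta}\operatorname{tr}\log\mathsf h_\theta=\hat t\operatorname{tr}\mathsf h_\theta^{-1}-\frac\varsigma2\big(\operatorname{tr}\mathsf h_\theta^{-1}\big)^2\le\frac{\hat t^{\,2}}{2\varsigma},$$
where the bound is read as zero if $t=0$. Integrate in $\theta$, apply the concentration to $y\mapsto\log(y^++\epsilon)$, multiply by $j$, and let $\epsilon\to0$. This proves (15). $\square$

### B. Proof of Lemma 5

We drop the index $k$. Put $D=\rho-\beta$ and $\xi=(r\beta-\langle w,\beta\rangle)/v\ge0$. Then
$$\mu=\nu(3-\xi)-\frac{u(r-\beta)}v,\qquad\frac{|w-\beta|^2}{2v}=\frac{(r-\beta)^2}{2v}+\xi.$$
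The definition of $S_\sigma$ gives $|D|\le C\delta^2(b+1/b)$ and $D^2/\delta^2\le C(1+Vb^2)$.

*Step 1: exceptional rows.* By (4) and $2\tau_2\le\tau$,
$$-\tau u(r-\beta)+\tau_2\ell\le\tau|u||D|+\tau L(r-\rho)^2.$$
Since $L/V\to0$ and $E=O(V\delta)$, Young's inequality yields
$$-\frac{u^2}{2E^2}+\Theta\le-\frac{u^2}{4E^2}+\frac{|w-\beta|^2}{4v}+C(1+Vb^2).$$
Up to a constant factor, the middle term changes the law of $w$ to $\mathcal N(\beta,2vI_4)$. Under this law $r$ has density at most $Cv^{-1/2}$, and at most $Cv^{-1/2}e^{-c\beta^2/v}$ on $r<\beta/2$.

On the unsaturated set $u=r-\rho$, so this set contributes at most $Ce^{CVb^2}$ to $I$. On the saturated set $|u|\ge Lr$, so it contributes at most $Ce^{CVb^2}/(VL)$. Thus every row satisfies $\log I\le C\log(1/V)+CVb^2$.

Call a row *good* if $V^{0.3}\le b\le V^{-0.3}$. Typicality leaves $O(NV^{1.17})$ other rows, and they contribute $o(NV)$ to $\sum\log I_k$. For a good row, splitting at $r=\beta/2$ bounds the saturated part by
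$$\frac C{VL}\big(e^{-cL^2b^2/E^2}+e^{-cb^2/v}\big)\le e^{-cV^{-0.1}}.$$

*Step 2: good rows.* In polar coordinates, $(r,\xi)$ has density
$$\frac1{\sqrt{2\pi v}}\Big(\frac r\beta\Big)^{3/2}e^{-(r-\beta)^2/(2v)}\,\frac{\sqrt\xi\,e^{-\xi}}{\Gamma(3/2)}\sqrt{\Big(1-\frac{v\xi}{2r\beta}\Big)^+}.$$
Substitute $r=\rho+u$ and $u=EZ$. The unsaturated part of $I$ is at most $(1+1/g)\,\mathbb E[\mathbf 1_{\{|u|\le Lr\}}e^\Psi]$, where now $Z\sim\mathcal N(0,1)$ and $\xi\sim\mathrm{Gamma}(3/2)$ are independent, and
$$\Psi=\frac{3(D+u)}{2\beta}-\frac{(D+u)^2}{2v}-\frac{v\xi}{4r\beta}+\Theta. \tag{17}$$
For part (a), drop the two negative terms in (17).

Let $\varrho=\delta(b+1/b)\le2V^{0.2}$. On the unsaturated set,
$$\begin{aligned}\Theta={}&\frac uV\Big[\frac{\tau v}{\delta^2}\Big(\frac{3-\xi}\rho-\frac Dv\Big)+\tau'\Big(\frac3\rho-\rho\Big)\Big]\\&+\Big(\frac{\tau_2}2-\tau\Big)\frac{u^2}{V\delta^2}+\frac{\tau_1u^2}{V^2b^2}+o(\varrho^2)Z^2(1+\xi).\end{aligned}$$
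The first line is odd in $Z$ and is $O(\varrho)|Z|(1+\xi)$. Hence $|\Psi|\le C(\varrho+V)(1+Z^2)(1+\xi)$. Because $|\nu|/V=o(1)$, we also have $\Psi\le o(1)(1+Z^2+\xi)$.

We may therefore expand $e^\Psi$ to second order, with expected remainder $o(\varrho^2+V)$. The indicator fails with probability at most $e^{-cV^{-0.1}}$, so it can be removed from the resulting polynomial terms. Since $\tau_2/2-\tau\le0$, this gives $\log I\le1/g+O(\varrho^2)+o(V)$. Summing over $k$ proves (a).

In case (b), keeping all terms gives
$$\begin{aligned}\frac{\log I}v\le{}&\frac1{gv}+\frac{3D}{2bv}-\frac{D^2}{2v^2}-\frac3{8b^2}+X^2\Big(\frac{\tau_2}2-\tau+\frac{\tau_1}{b^2}\Big)\\&+\frac{X^2}2\mathbb E_\xi\Big[\tau\Big(\frac{3-\xi}b-\frac Dv\Big)-\tau'S\Big]^2+o(1)(b+1/b)^2.\end{aligned}$$
By typicality and uniform integrability, the average over good rows may be computed under $\chi_4$, with $D/v$ replaced by $(\sigma/v)S+b/2$. By (1), the second, third and fourth terms then average to $\frac38-s^2/2$. Moreover,
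$$\frac{3-\xi}b-\frac\sigma vS-\frac b2=\frac{3/2-\xi}b-\Big(\frac\sigma v+\frac12\Big)S.$$
Since $\xi$ has mean and variance $3/2$, the square averages to $\frac34\tau^2+(\tau s+\tau'\sqrt{5/2})^2$. This proves (b). $\square$
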